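# A Few Random Splits Approximate the Least Core Value of Supermodular Cost Games within a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Extended Abstract, with Complete Proofs**

Suppose that several agents share a facility, and that each newcomer is more expensive to serve when more agents are already present. Some of them will then prefer to leave and operate on their own. An authority that wants to keep the group together can charge a penalty for leaving. We ask how much it has to learn about the costs in order to set this penalty.

Let $N=\{1,\dots,n\}$ with $n\ge2$. We write $\bar S=N\setminus S$, $[i]=\{1,\dots,i\}$ and $x(S)=\sum_{i\in S}x_i$. A *supermodular cost cooperative game* $(N,v)$ has a cost function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$ and
$$v(S)+v(T)\le v(S\cup T)+v(S\cap T)\qquad\forall S,T\subseteq N.$$
Its *least core value*, the smallest penalty that sustains cooperation, is
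$$z^*=\min\{z:\ x(N)=v(N),\ \ x(S)\le v(S)+z\ \ \forall S\ne\emptyset,N\}.\tag{LC}$$
Throughout, $v$ is given by a value oracle.¹

Schulz and Uhan [1, 2] showed that computing $z^*$ is NP-hard. Their approximation results [1] start from a $\rho$-approximation algorithm for finding a maximally violated constraint of (LC). They obtain the factor $2\rho$ for $z^*$ by fixing a cost allocation, and the factor $\rho$ by the ellipsoid method. This led to a 3-approximation algorithm [3].

The double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz [5], derandomized by Buchbinder and Feldman [6], supplies $\rho=2$. We therefore regard a polynomial time 2-approximation as known. That method solves a submodular maximization problem in each ellipsoid iteration, at a cost of $O(n)$ queries per randomized run or $O(n^2)$ per deterministic run.

We reach the factor 2 without the ellipsoid method and without searching for violated constraints. Our algorithms use the savings from splitting the agents into two groups,
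$$D(T):=v(N)-v(T)-v(\bar T).$$

**Theorem 1.** *Suppose $(N,v)$ is a supermodular cost cooperative game, given by a value oracle.*

1. *A deterministic algorithm computes a feasible solution $(x,z)$ of (LC) with $z\le2z^*$, using at most $8n$ queries and $O(n)$ arithmetic operations.*
2. *If $R$ is a uniformly random subset of $N$, then*
$$\Pr[\,z^*\le D(R)\le2z^*\,]\ge2^{-17}.$$
*For every $\delta\in(0,1/2)$, a number in $[z^*,2z^*]$ can be computed with probability at least $1-\delta$ from $O(\log(1/\delta))$ nonadaptive queries, regardless of the number of agents.*

The closest precedent for part 2 is due to Feige, Mirrokni and Vondrák [4]. They showed that a random set attains, in expectation, half the maximum of a nonnegative symmetric submodular function. Applying this to $D$, together with the bounds $z^*\le\max_TD(T)\le2z^*$, locates $z^*$ only within a factor of 4. Theorem 1 shows that these two losses do not compound. For comparison, nonadaptive algorithms with polynomially many queries cannot reach the factor 2 for maximizing a general nonnegative submodular function [7].

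We begin with the limits on any algorithm. They show that the constant 2 and the order of both query bounds in Theorem 1 are best possible. The first statement below is the lower bound of [4], transferred to our setting.

**Proposition 2.** *Consider algorithms that succeed with probability at least $2/3$ on every supermodular cost cooperative game.*

1. *For $\epsilon\in(0,1)$ and even $n$, finding a number in $[z^*,(2-\epsilon)z^*]$ takes at least $e^{\epsilon^2n/32}/6$ queries.*
2. *For any finite $\rho\ge1$, finding a feasible $(x,z)$ with $z\le\rho z^*$ takes at least $n$ queries.*
3. *For any finite $\rho\ge1$, a deterministic algorithm needs at least $\log_2n$ queries to find a number in $[z^*,\rho z^*]$.*

*Proof.* Suppose $g$ is submodular, $g(\emptyset)=0$, and $g(S)=g(\bar S)$ for all $S$. Then the game $v=-g$ has $z^*=\max g$. Indeed, $x=0$ attains this value, and adding the constraints for $S$ and $\bar S$ gives $z\ge g(S)$.

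For part 1, let $C$ be a uniformly random set of size $n/2$. Put $\phi(t)=\max\{|t|-\epsilon n/4,0\}^2$ and
$$g_0(S)=|S|(n-|S|),\qquad g_C(S)=g_0(S)+\phi(|S\cap C|-|S\setminus C|).$$
Mixed second differences of $g_0$ equal $-2$, and $\phi'$ is 2-Lipschitz, so both functions are submodular. Both are symmetric and vanish at $\emptyset$. Moreover, $\max g_0=n^2/4$ and $g_C(C)>(2-\epsilon)n^2/4$, so the algorithm must distinguish them.

By Hoeffding's inequality for sampling without replacement, $\Pr[g_C(S)\ne g_0(S)]\le2e^{-\epsilon^2n/32}$ for each fixed $S$. A union bound over the at most $q$ queries made on $g_0$ gives $2qe^{-\epsilon^2n/32}\ge1/3$.

For part 2, let $v(S)=\sum_{i\in S}c_i$ with $c$ uniform in $\{1,\dots,K\}^n$. Then $z^*=0$, and the algorithm must return $x=c$. For fixed random bits, $n-1$ queries allow at most $(nK+1)^{n-1}$ outputs. This is $o(K^n)$ as $K\to\infty$.

For part 3, run the algorithm on $v\equiv0$. If it makes fewer than $\log_2n$ queries, some two agents are separated by no query. The game with cost $-1$ on coalitions that separate them, and $0$ elsewhere, gives the same answers and has $z^*=1$. ∎

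We now turn to the algorithms. It is convenient to work with
$$f(S):=\frac{|S|}{n}v(N)-v(S).$$
This function is submodular, with $f(\emptyset)=f(N)=0$ and $D(T)=f(T)+f(\bar T)$. Submodularity gives $D\ge0$, and adding the constraints of (LC) for $T$ and $\bar T$ gives
$$0\le D(T)\le2z^*\qquad\forall T\subseteq N.\tag{1}$$
In particular $z^*\ge0$, so we may include the constraints for $\emptyset$ and $N$. Substituting $x_i=v(N)/n-w_i$ turns (LC) into
$$z^*=\min\{z:\ w(N)=0,\ \ f(S)\le w(S)+z\ \ \forall S\subseteq N\}.\tag{2}$$

By (1), every split gives a lower bound on $z^*$. How can a split also give an upper bound? Write $\partial_if(T)=f(T\cup\{i\})-f(T\setminus\{i\})$, which is nonincreasing in $T$. Define
$$a_i(T):=\partial_if(T\cap[i-1]),\qquad b_i(T):=\partial_if(T\cup\{i+1,\dots,n\}).$$
Both numbers depend only on $T\cap[i-1]$. Telescoping from $\emptyset$ and from $N$ yields
$$\sum_{i\in T}a_i(T)=f(T),\qquad\sum_{i\notin T}b_i(T)=-f(T).\tag{3}$$
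The next lemma is the hybrid argument from the analysis of double greedy [5].

**Lemma 3.** *For all $S,T\subseteq N$,*
$$f(S)\le f(T)+\sum_{i\in S\setminus T}a_i(T)-\sum_{i\in T\setminus S}b_i(T).$$

*Proof.* Let $H_i=(T\cap[i])\cup(S\setminus[i])$. Then $H_0=S$, $H_n=T$, and
$$T\cap[i-1]\subseteq H_i\subseteq T\cup\{i+1,\dots,n\}.$$
If $i\in S\setminus T$, the difference $f(H_{i-1})-f(H_i)$ equals $\partial_if(H_i)\le a_i(T)$. If $i\in T\setminus S$, it equals $-\partial_if(H_i)\le-b_i(T)$. Otherwise it is zero. Sum over $i$. ∎

We apply the lemma to both sides of a split. Set
$$(\alpha_i^T,\beta_i^T):=\begin{cases}(a_i(\bar T),\,b_i(T))&\text{if }i\in T,\\ (a_i(T),\,b_i(\bar T))&\text{if }i\notin T.\end{cases}$$
Adding the inequalities for $T$ and $\bar T$ gives
$$2f(S)\le D(T)+\alpha^T(S)-\beta^T(\bar S)\qquad\forall S\subseteq N.\tag{4}$$
Define the *balance* of $T$ as the vector
$$s(T):=\big(D(T)-\alpha^T(N),\ \ D(T)+\beta^T(N)\big)\in\mathbb R^2.$$
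Its two coordinates control all the constraints of (2).

**Lemma 4.** *Suppose $T$ is a random coalition whose expected balance $(U,V)$ satisfies $U,V\ge0$. Then*
$$z=\mathbb E D(T),\qquad w_i=\frac12\Big(\mathbb E\alpha_i^T+\mathbb E\beta_i^T+\frac{U-V}{n}\Big)$$
*is feasible in (2), and $z\le2z^*$.*

*Proof.* Put $\alpha_i=\mathbb E\alpha_i^T+U/n$ and $\beta_i=\mathbb E\beta_i^T-V/n$. Then $\alpha(N)=z$, $\beta(N)=-z$ and $w=(\alpha+\beta)/2$, so $w(N)=0$. Taking expectations in (4) and using $U,V\ge0$, we get
$$2f(S)\le z+\alpha(S)-\beta(\bar S)=2z+2w(S).$$
Finally, $z\le2z^*$ by (1). ∎

To find such a distribution, use (3) to rewrite the balance as
$$s(T)=\sum_{i=1}^n\xi_i(T)\,e_i(T),\qquad e_i(T):=\big(a_i(T)-a_i(\bar T),\ b_i(T)-b_i(\bar T)\big),\tag{5}$$
where $\xi_i(T)=1$ if $i\in T$ and $\xi_i(T)=-1$ otherwise. The vector $e_i(T)$ depends only on $T\cap[i-1]$. Hence a uniformly random coalition has expected balance zero, and Lemma 4 applies.

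**Corollary 5.** *If $R$ is a uniformly random subset of $N$, then $z^*\le\mathbb E D(R)\le2z^*$.*

The uniform distribution has exponential support, but two coalitions are enough. The idea of maintaining a distribution of small support is borrowed from Buchbinder and Feldman [6], whose support grows linearly in $n$. Here only a point in the plane needs to be controlled, so the support can stay bounded.

*Proof of Theorem 1, part 1.* For $P\subseteq[i]$, let $s_i(P)$ be the sum of the first $i$ terms of (5), evaluated at $T=P$. After stage $i$, the algorithm holds two sets $P,P'\subseteq[i]$, possibly equal, such that

> the segment joining $s_i(P)$ and $s_i(P')$ meets the nonnegative quadrant.

At stage 0, take $P=P'=\emptyset$. At stage $i$, form the four candidates $P$, $P\cup\{i\}$, $P'$ and $P'\cup\{i\}$. Their vectors $s_i$ are
$$s_{i-1}(P)\pm e_i(P),\qquad s_{i-1}(P')\pm e_i(P').$$
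The convex hull of these four points contains the previous segment, and therefore contains a nonnegative point. Move this point in the direction $(1,1)$ as far as the hull allows. The resulting point is nonnegative and lies on the boundary of the hull in $\mathbb R^2$. It therefore lies on a segment between two of the four points, even when the hull is degenerate. The algorithm checks the six pairs and keeps one whose segment meets the quadrant.

After stage $n$, compute $\lambda\in[0,1]$ with $\lambda s(P)+(1-\lambda)s(P')\ge0$. Apply Lemma 4 to the distribution that gives these two sets probabilities $\lambda$ and $1-\lambda$. Return $z$ and $x_i=v(N)/n-w_i$.

It remains to count queries. With each held set $P\subseteq[i-1]$, and for both $A=P$ and $A=[i-1]\setminus P$, store $f(A)$ and $f(A\cup\{i,\dots,n\})$. Stage $i$ queries the sets $A\cup\{i\}$ and $A\cup\{i+1,\dots,n\}$ for both choices of $A$. These four queries determine $e_i(P)$ and all values that must be stored for the two extensions of $P$. Since stage 1 has only one distinct held set, the total, including $v(N)$, is at most $1+4+8(n-1)\le8n$.

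Each stage uses $O(1)$ arithmetic operations. Back pointers recover the two final sets and their vectors $\alpha^T,\beta^T$ in $O(n)$ further operations. ∎

Suppose now that only the penalty is wanted. By (1) and Corollary 5, for every $\epsilon>0$ the number $(1+\epsilon/2)D(R)$ lies in $[z^*,(2+\epsilon)z^*]$ with probability at least $\epsilon/(2+2\epsilon)$. Can we remove $\epsilon$ and keep the number of samples bounded? We must rule out that $D(R)$ is nearly always just below $z^*$, with rare large values making up the mean. We will show that the gap $\mathbb E D(R)-z^*$ bounds the sensitivity of a symmetrized version of $D$, and then apply an isoperimetric inequality.

The case $z^*=0$ is immediate from (1), so assume $z^*>0$. Put
$$\pi:=\Pr[D(R)\ge z^*],\qquad\gamma:=\mathbb E D(R)-z^*.$$
Corollary 5 gives $\gamma\ge0$ and $\pi>0$. By linear programming duality for (2), there are a random coalition $Q$ and a number $p$ such that
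$$\mathbb E f(Q)=z^*,\qquad\Pr[i\in Q]=p\quad\forall i\in N.\tag{6}$$
Since $z^*>0$, we have $0<p<1$.

We use the standard multilinear extension $F(u)=\mathbb E f(R_u)$, where $u\in[0,1]^N$ and $R_u$ contains each $i$ independently with probability $u_i$. Its partial derivatives $\partial_iF(u)=\mathbb E\,\partial_if(R_u)$ are nonincreasing in $u$. In particular, $h(t):=F(t,\dots,t)$ is concave. Let $o=(\frac12,\dots,\frac12)$ and $y=\nabla F(o)$, so that
$$\mathbb E D(R)=2h(\tfrac12),\qquad y(N)=h'(\tfrac12).$$

**Lemma 6.** *If $\pi\le1/25$, then $1/4\le p\le3/4$.*

*Proof.* For all $S$ and $T$, submodularity gives
$$f(S)\le f(T\cup S)+f(\bar T\cup S)\le D(T)+\sum_{i\in S\setminus T}\partial_if(T)+\sum_{i\in S\cap T}\partial_if(\bar T).$$
Let $Y(T)=\sum_{i\notin T}\partial_if(T)+\sum_{i\in T}\partial_if(\bar T)$. Taking $S=N$ shows that $Y(T)\ge-D(T)\ge-2z^*$. Averaging over $S=Q$ shows that $z^*\le D(T)+pY(T)$, so $Y(T)>0$ whenever $D(T)<z^*$. Therefore
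$$h'(\tfrac12)=\mathbb E Y(R)\ge-2\pi z^*.$$
By (1), we also have $h(\frac12)\le(1+\pi)z^*/2$. Concavity now yields
$$h(\tfrac13)\le h(\tfrac12)-\tfrac16h'(\tfrac12)\le\frac{3+5\pi}{6}z^*\le\frac8{15}z^*.$$

Next, let $T$ contain each agent independently with probability $1/3$, and be independent of $Q$. The numbers $a_i(T)$ and $b_i(T)$ are independent of the event $i\in T$. So (3) gives
$$\sum_i\mathbb E a_i(T)=3h(\tfrac13),\qquad\sum_i\mathbb E b_i(T)=-\tfrac32h(\tfrac13).$$
Taking expectations in Lemma 3 with $S=Q$, we obtain
$$z^*\le\Big(1+2p+\frac{1-p}{2}\Big)h(\tfrac13)=\tfrac32(1+p)\,h(\tfrac13)\le\tfrac45(1+p)z^*.$$
Thus $p\ge1/4$.

The function $S\mapsto f(\bar S)$ is also submodular, vanishes at $\emptyset$ and $N$, and has the same $D$. It satisfies (6) with $\bar Q$ and $1-p$. The same argument therefore gives $1-p\ge1/4$. ∎

For a coalition $S$ with indicator vector $\mathbf 1_S$, the following nonnegative numbers measure interaction within $S$ and within $\bar S$:
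$$J_+(S):=\sum_{i\in S}\big(y_i-\partial_iF(o+\tfrac14\mathbf 1_S)\big),\qquad J_-(S):=\sum_{i\notin S}\big(\partial_iF(o-\tfrac14\mathbf 1_{\bar S})-y_i\big).$$

**Lemma 7.** *If $1/4\le p\le3/4$, then some coalition $S$ has $J_+(S)+J_-(S)\le8\gamma$.*

*Proof.* Fix $S$. Since $f(S)\le f(R\cup S)+f(\bar R\cup S)$,
$$\tfrac12f(S)\le F(o+\tfrac12\mathbf 1_S)=h(\tfrac12)+\int_0^{1/2}\sum_{i\in S}\partial_iF(o+t\mathbf 1_S)\,dt.$$
The integrand is at most $y(S)$ throughout, and at most $y(S)-J_+(S)$ for $t\ge1/4$. Hence
$$f(S)\le\mathbb E D(R)+y(S)-\tfrac12J_+(S).\tag{7}$$
Likewise, $f(S)\le f(R\cap S)+f(\bar R\cap S)$ gives
$$\tfrac12f(S)\le F(o-\tfrac12\mathbf 1_{\bar S})=h(\tfrac12)-\int_0^{1/2}\sum_{i\notin S}\partial_iF(o-t\mathbf 1_{\bar S})\,dt.$$
This integrand is at least $y(\bar S)$ throughout, and at least $y(\bar S)+J_-(S)$ for $t\ge1/4$. Hence
$$f(S)\le\mathbb E D(R)-y(\bar S)-\tfrac12J_-(S).\tag{8}$$

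Add $1-p$ times (7) to $p$ times (8), and average over $S=Q$. The terms in $y$ cancel by (6), leaving
$$\gamma\ge\frac{1-p}{2}\,\mathbb E J_+(Q)+\frac p2\,\mathbb E J_-(Q)\ge\frac18\,\mathbb E[J_+(Q)+J_-(Q)].$$
Some outcome of $Q$ is the required coalition. ∎

For $W:2^N\to\mathbb R$, define its *total influence* by
$$I(W):=\sum_{i\in N}\mathbb E\,|W(R)-W(R\triangle\{i\})|.$$

**Lemma 8.** *Fix $S\subseteq N$, and let $W(T)=D(T)+D(T\triangle S)$. Then $I(W)\le8\,(J_+(S)+J_-(S))$.*

*Proof.* Write $A_0=R\cap S$, $A_1=S\setminus R$, $B_0=R\cap\bar S$ and $B_1=\bar S\setminus R$. Then
$$W(R)=\sum_{j,k\in\{0,1\}}f(A_j\cup B_k).$$
Let $i\in S$. Changing its membership in $R$ moves it between $A_0$ and $A_1$, so
$$|W(R)-W(R\triangle\{i\})|\le\sum_{k=0}^1|\partial_if(A_0\cup B_k)-\partial_if(A_1\cup B_k)|.$$
Condition on $B_k$, and consider the nonincreasing function $g(A)=\partial_if(A\cup B_k)$ on subsets of $S$. Let $A'$ be an independent uniform subset of $S$. Both $A_0$ and $A_1$ are uniform, so
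$$\begin{aligned}\mathbb E|g(A_0)-g(A_1)|&\le2\,\mathbb E|g(A_0)-g(A')|\\&\le2\,\mathbb E[g(A_0)+g(A')-2g(A_0\cup A')]\\&=4\,\mathbb E[g(A_0)-g(A_0\cup A')].\end{aligned}$$
The set $A_0\cup A'$ contains each member of $S$ independently with probability $3/4$. After averaging over $B_k$, the last expression becomes $4(y_i-\partial_iF(o+\frac14\mathbf 1_S))$. Summing over $k$ and $i\in S$ gives $8J_+(S)$.

For $i\notin S$, condition on $A_j$ instead. Take $g(B)=\partial_if(A_j\cup B)$ and an independent uniform subset $B'$ of $\bar S$, and use
$$|g(B_0)-g(B')|\le2g(B_0\cap B')-g(B_0)-g(B').$$
The set $B_0\cap B'$ contains each member of $\bar S$ independently with probability $1/4$. The same calculation bounds the contribution of these agents by $8J_-(S)$. ∎

The last ingredient is the edge-isoperimetric inequality for the cube [8, 9]. In our notation, it states that a family $\mathcal A\subseteq2^N$ with $\Pr[R\in\mathcal A]=\mu$ satisfies
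$$I(\mathbf 1_{\mathcal A})\ge2\mu\log_2(1/\mu),\tag{9}$$
where the right side is zero if $\mu=0$.

*Proof of Theorem 1, part 2.* By (1), the probability in the theorem equals $\pi$. We may assume $\pi\le1/25$. By Lemmas 6–8, there is a coalition $S$ for which $W(T)=D(T)+D(T\triangle S)$ has $I(W)\le64\gamma$. Since $R\triangle S$ is uniform,
$$\mathbb E W(R)=2z^*+2\gamma,\qquad\Pr[W(R)\ge2z^*]\le2\pi.$$
If $\gamma=0$, then $I(W)=0$ and $W\equiv2z^*$, which contradicts $2\pi<1$. So $\gamma>0$.

Let $\mu_t=\Pr[W(R)>t]$. For $t\ge2z^*$ we have $\mu_t\le2\pi$. Decomposing $W$ into level sets and applying (9),
$$64\gamma\ge I(W)=\int_{-\infty}^{\infty}I(\mathbf 1_{\{W>t\}})\,dt\ge2\log_2\frac1{2\pi}\int_{2z^*}^{\infty}\mu_t\,dt.$$
The last integral equals $\mathbb E\max\{W(R)-2z^*,0\}$, which is at least $2\gamma$. Therefore $\log_2(1/(2\pi))\le16$, that is, $\pi\ge2^{-17}$.

Finally, draw $k=\lceil2^{17}\ln(1/\delta)\rceil$ independent uniform coalitions and return the largest of their values $D$. This takes $2k+1$ nonadaptive queries. The answer never exceeds $2z^*$, and it is below $z^*$ with probability at most $(1-2^{-17})^k\le\delta$. ∎

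We have not tried to optimize the constant $2^{-17}$. One case also remains open. For a deterministic algorithm that returns only the value within a factor of 2, our results place the number of queries between $\log_2n$ and $8n$.

---

¹ A *query* names a coalition $S$ and receives $v(S)$. Queries are *nonadaptive* if all are chosen before any is answered. Query bounds are worst-case. Our counts of arithmetic operations exclude the work of writing down a coalition and evaluating its cost.
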